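\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage{algorithm,algpseudocode,booktabs,tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Taper}{\textsc{Taper}}
\newcommand{\subhead}[1]{\vspace{0.04in}\noindent\textbf{#1.}}

\begin{document}

\title{\Taper: Asymptotically Optimal Noise at the Privacy Wall of High-Dimensional DP-SGD with Negligible $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling lowers the noise that Differentially Private Stochastic Gradient Descent (DP-SGD) needs, but only down to a floor known as the \emph{privacy wall}. Laplace noise with $\ell_2$ clipping has been proposed as a way around it. We locate the wall over all gradient estimators, including its leading constant. Our setting is asymptotic in the number $N$ of records. The parameter $\epsilon$ is fixed, the batch size and the inverse sampling rate $1/\zeta$ are polynomially large, and the number $T$ of steps is at most polynomial. We assume that $\log N\ll\log(1/\delta)\le N^{o(1)}$, that the dimension is much larger than $\log(1/\delta)$, and that every noisy gradient is released.

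In this setting, every nearly unbiased $(\epsilon,\delta)$-private estimator that reads a $\zeta$ fraction of the gradients needs a noise multiplier of at least $(1-o(1))\sqrt{\log(1/\delta)/2}/\log(1/\zeta)$, however it samples and perturbs them. Data-independent noise on Poisson batches, whether Gaussian, Laplace or other, needs at least twice as much. We introduce \Taper, which damps the Gaussian density along each gradient in the batch, and prove that it attains the smaller bound. If $\zeta^2T$ is polynomially small or $\log(1/\delta)\gg\log^2N$, the optimal multiplier for $T$ independent uses of an estimator is
\[
(1+o(1))\sqrt{2\log(1/\delta)}\,\max\Bigl\{\tfrac{\zeta\sqrt T}{\epsilon},\ \tfrac1{2\log(1/\zeta)}\Bigr\}.
\]
Thus the wall cannot be removed, but at the wall a quarter of the Gaussian variance is asymptotically necessary and sufficient.
\end{abstract}

\section{Introduction}

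DP-SGD~\cite{abadi} trains a model by sampling a batch at rate $\zeta$, clipping each gradient in the $\ell_2$ norm, and adding Gaussian noise with multiplier $\sigma$. When batches are large, the multiplier needed for $T$ steps is proportional to $\zeta\sqrt T/\epsilon$. One can then halve the batch and the noise together, and save computation at no cost in privacy. This scaling eventually fails. Below a certain $\sigma$, the privacy loss grows rapidly and smaller batches barely help. Sander et al.~\cite{tan} call this the \textbf{\textit{privacy wall}}; see also~\cite{mtz}.

The wall was found by analyzing Gaussian noise, so it is natural to blame the noise. Mohammady et al.~\cite{lap2} propose \textsc{Lap}$_2$, which combines Laplace noise with $\ell_2$ clipping through a majorization argument, and they report that it mitigates the wall. Their work raises a broader question. For a large model with $\ell_2$-clipped gradients, how little noise can \emph{any} mechanism use?

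Optimality results for additive noise~\cite{dsz,wbp} do not settle this question. A mechanism may let its noise depend on the gradients that it has read. It may choose those gradients adaptively. It may also hide one record behind the random sampling of the others, an effect that the usual amplification theorem~\cite{bbg} does not use.

We answer the question in the asymptotic regime of Definition~\ref{def:regime}, where $\delta$ is smaller than every inverse polynomial in $N$. The lower bounds assume dimension $n\gg\log(1/\delta)$. Our contributions are as follows.

\begin{enumerate}
\item \textbf{The wall is a property of small batches.} It holds for every nearly unbiased estimator that reads a $\zeta$ fraction of the gradients (Theorem~\ref{thm:wall}). For data-independent noise on Poisson batches, it is twice as high in $\sigma$ (Theorem~\ref{thm:add}).

\item \textbf{A mechanism reaches it.} \Taper{} adds a rejection test to the Gaussian sampler, and at the wall it needs a quarter of the Gaussian variance (Theorems~\ref{thm:step} and~\ref{thm:train}). Its whole training run is within negligible total variation distance of Gaussian DP-SGD at this lower noise level.

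\item \textbf{The optimal noise for $T$ steps.} We determine it up to a factor $1+o(1)$, for estimators used independently at each step, when $\zeta^2T$ is polynomially small or $\log(1/\delta)\gg\log^2N$ (Theorem~\ref{thm:main}).

\item \textbf{Bias does not help.} For $\log(1/\delta)\gg\log^2N$ and batch sizes roughly between $\sqrt n$ and $n$, the same constant gives the minimax risk of private mean estimation from a limited number of queries (Theorem~\ref{thm:minimax}).
\end{enumerate}

\section{Preliminaries}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. We scale the clipping threshold to $1$.

\subsection{Differential Privacy}

A dataset has $N$ positions, each of which holds a record or is empty. Two datasets are \emph{adjacent} if one is obtained from the other by emptying one position.

\begin{definition}[Differential Privacy~\cite{dr}]
Two laws $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(\mathcal E)\le e^\epsilon Q(\mathcal E)+\delta$ and $Q(\mathcal E)\le e^\epsilon P(\mathcal E)+\delta$ for every event $\mathcal E$. An algorithm is $(\epsilon,\delta)$-DP if its output laws on adjacent datasets are $(\epsilon,\delta)$-indistinguishable.
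\end{definition}

Iterating the definition gives \emph{group privacy}. If the datasets behind $P$ and $Q$ are $m$ adjacent steps apart, then
\begin{equation}\label{eq:group}
Q(\mathcal E)\le e^{m\epsilon}\bigl(P(\mathcal E)+\delta/\epsilon\bigr).
\end{equation}

\subsection{Private Training and Its Accounting}

At step $t$, position $i$ supplies a gradient $x_i\in\R^n$ with $\|x_i\|\le1$. It is an arbitrary function of the record and of the earlier outputs $Y_1,\dots,Y_{t-1}$, and it is $0$ if the position is empty. Training is $(\epsilon,\delta)$-DP if $(Y_1,\dots,Y_T)$ is $(\epsilon,\delta)$-DP for every choice of these functions.

A \emph{Poisson batch} $S\subseteq[N]$ contains each index independently with probability $\zeta$. Write $X_S=\sum_{i\in S}x_i$. Gaussian DP-SGD releases $X_S+Z$ with $Z\sim\mathcal N(0,\sigma^2I_n)$.

\subhead{Moments Accountant} We use the following form of~\cite[Theorem~2]{abadi}. Suppose that, after every history, the one-step laws $P,Q$ of two processes satisfy $\E_Q(dQ/dP)^\lambda\le e^a$ and $\E_P(dP/dQ)^\lambda\le e^a$, where $\lambda>0$. Then their $T$-step laws are $(\epsilon,e^{Ta-\lambda\epsilon})$-indistinguishable.

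Throughout, we write
\[
B=\zeta N,\qquad H=\log(1/\zeta),\qquad L=\log(1/\delta).
\]

\begin{definition}[Standing Regime]\label{def:regime}
Fix $\epsilon>0$ and $c\in(0,1/2]$. We let $N\to\infty$ with
\begin{gather*}
N^{-1+c}\le\zeta\le N^{-c},\qquad 1\le T\le N^{1/c},\\
L/\log N\to\infty,\qquad L=N^{o(1)}.
\end{gather*}
\end{definition}

\section{Problem Statement}

To compare all mechanisms, we fix only the cost and the accuracy of a step.

\begin{definition}[Gradient Estimator]\label{def:est}
An estimator with \emph{rate} $\zeta$ and \emph{noise level} $\sigma$ is a randomized algorithm that queries entries of $(x_1,\dots,x_N)$, possibly adaptively, and outputs $Y\in\R^n$. For every list of vectors in the unit ball:
\begin{enumerate}
\item[(a)] with probability at least $1-1/N$, it reads at most $B+B^{2/3}$ entries;
\item[(b)] $\|\E Y-\zeta\sum_ix_i\|\le1/N$;
\item[(c)] $\operatorname{Cov}(Y)\preceq\sigma^2I_n+2\zeta\sum_ix_ix_i^\top$.
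\end{enumerate}
Training with the estimator means running it at each step with fresh randomness.
\end{definition}

The second term in (c) allows for sampling noise. For large $N$, Gaussian DP-SGD has noise level $\sigma$, and Laplace noise of scale $b$ gives noise level $\sqrt2\,b$.

\begin{tcolorbox}[colback=white,colframe=black!70,title=Problem Statement]
What is the infimum $\sigma^*$ of the noise levels of rate-$\zeta$ estimators for which $T$-step training is $(\epsilon,\delta)$-DP? Does $\sigma^*$ have a privacy wall, and does Gaussian noise attain $\sigma^*$?
\end{tcolorbox}

\subsection{The Wall for Arbitrary Estimators}

The first result concerns a single step. It is proved in Appendix~\ref{app:wall}.

\begin{theorem}[Universal Privacy Wall]\label{thm:wall}
In the standing regime, let $n/L\to\infty$. Every $(\epsilon,\delta)$-DP estimator with rate $\zeta$ and noise level $\sigma$ has
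\[
\sigma^2\ge(1-o(1))\frac{L}{2H^2}.
\]
\end{theorem}

The relevant quantity is
\begin{equation}\label{eq:K}
K=2H\sigma^2.
\end{equation}
An estimator that reads $k$ copies of a unit vector $x$ must output about $kx$, because the dataset may contain $k/\zeta$ copies. The same view occurs with probability about $\zeta^k$ when the dataset contains only $k$ copies. For a random direction $x$, noise alone produces such an output with probability about $e^{-k^2/(2\sigma^2)}=\zeta^{k^2/K}$. So noise cannot hide more than $K$ copies, and we need roughly $\zeta^K\le\delta$.

Noise that ignores the data fails earlier. The proof is in Appendix~\ref{app:add}.

\begin{theorem}[Data-Independent Noise]\label{thm:add}
In the standing regime, let $n/L\to\infty$. Let $S$ be a Poisson batch, and let $Z$ be independent of $S$, with a fixed law satisfying $\E\|Z\|^2\le n\sigma^2$. If $X_S+Z$ is $(\epsilon,\delta)$-DP, then
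\[
\sigma^2\ge(1-o(1))\frac{2L}{H^2}.
\]
\end{theorem}

For Gaussian noise, the log-likelihood ratio of one sampled gradient $x$ is about $\ip Zx/\sigma^2$. It reaches $H$, and so cancels the benefit of sampling, at $\ip Zx=K/2$. This has probability about $\zeta^{K/4}$.

\subsection{DP-SGD with the \Taper{} Mechanism}

To close the gap, we halve the slope of this log-likelihood ratio beyond a small threshold $\alpha K$. That is, we multiply the noise density by a one-sided Laplace factor
\[
\exp\Bigl(-\frac{(\ip Z{x_i}-\alpha K)_+}{2\sigma^2}\Bigr)=\zeta^{(\ip{Z/K}{x_i}-\alpha)_+}
\]
for each gradient in the batch, and we smooth the product. Fix $\alpha\in(0,1/20]$ and put $\eta=\alpha^2/8$. For $w\in\R^n$, define
\begin{multline}\label{eq:G}
G_S(w)=\max_{\theta\in[0,1]^S}\Bigl\{\sum_{i\in S}\theta_i(\ip w{x_i}-\alpha)\\
-\frac{\eta}{2K}\Bigl\|\sum_{i\in S}\theta_ix_i\Bigr\|^2\Bigr\}.
\end{multline}
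This is a Moreau envelope~\cite{moreau} of $\sum_{i\in S}(\ip w{x_i}-\alpha)_+$. It is nonnegative, and it vanishes if $\ip w{x_i}\le\alpha$ for all $i\in S$.

\begin{algorithm}[t]
\caption{One step of \Taper{} DP-SGD}\label{alg}
\begin{algorithmic}[1]
\Require rate $\zeta$, multiplier $\sigma$, margin $\alpha$
\State $K\gets2\sigma^2\log(1/\zeta)$
\State Draw a Poisson batch $S$
\State Compute the $\ell_2$-clipped gradients $x_i$, $i\in S$
\Repeat
\State Draw $Z\sim\mathcal N(0,\sigma^2I_n)$ and $U\sim\mathrm{Unif}[0,1]$
\Until{$U\le\zeta^{G_S(Z/K)}$}
\State \Return $X_S+Z$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the mechanism. By a union bound, a draw of $Z$ has $G_S(Z/K)>0$ with probability at most
\begin{equation}\label{eq:tau}
\tau=N\zeta^{\alpha^2K}.
\end{equation}
Only then is the concave quadratic program~\eqref{eq:G} solved. Otherwise the extra work is one inner product per sampled gradient.

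The following is our main technical result. It is proved in Appendix~\ref{app:step}.

\begin{theorem}[One Step of \Taper]\label{thm:step}
For every $\alpha\in(0,1/20]$ and $A\ge1$, there are $K_0,\zeta_0>0$ with the following property. Let $\zeta\le\zeta_0$, $N\le\zeta^{-A}$ and $K\ge K_0$. Take any dimension, any list of gradients, and any index. Let $P^+$ and $P^-$ be the output densities of Algorithm~\ref{alg}, conditioned on that index being in the batch and not in the batch. Then
\[
\int\bigl(P^+-\zeta^{-(1-\alpha)}P^-\bigr)_+\le\zeta^{(1-11\alpha)K}.
\]
\end{theorem}

The exponent thus improves from about $K/4$ to about $K$. The difficulty is that the other gradients bring their own factors. If many of them are aligned with the noise, the density is very steep, and one extra gradient is easy to detect given the rest of the batch. We therefore do not condition on the rest of the batch.

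Instead, we fix the output and consider the batches that could have produced it. If a batch makes the density steep, adding a similar record to it explains the output much better. Either the dataset has many such records, so that this batch carries little of the posterior mass, or it has few, so that the batch was unlikely to be sampled. In the second case, the costs of the noise, the taper and the sampling add up to a perfect square, which yields the exponent $K$.

\section{Analysis and Framework}

\subsection{Privacy Accounting: \Taper{} vs Gaussian}

Theorem~\ref{thm:step} controls rare large losses. Typical losses behave as they do for Gaussian noise. Appendix~\ref{app:train} combines the two.

\begin{theorem}[Training with \Taper]\label{thm:train}
Fix $\gamma>0$ and $\alpha\in(0,1/20]$ with $(1-11\alpha)(1+\gamma)>1$. In the standing regime, and in any dimension, suppose that
\begin{align}
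\sigma^2&\ge(1+\gamma)\frac{L}{2H^2},\label{eq:c1}\\
\zeta^2T\bigl(e^{1/\sigma^2}-1\bigr)&\le\frac{\epsilon^2}{2(1+\gamma)L}.\label{eq:c2}
\end{align}
Then the following hold for large $N$.
\begin{enumerate}
\item[(i)] Training with \Taper{} for $T$ steps is $(\epsilon,\delta)$-DP.
\item[(ii)] \Taper{} has rate $\zeta$ and noise level $(1+o(1))\sigma$.
\item[(iii)] On every dataset, its transcript is within total variation distance $T\tau=N^{-\omega(1)}$ of Gaussian DP-SGD with multiplier $\sigma$.
\end{enumerate}
Statement (i) also holds for Gaussian DP-SGD if the right side of~\eqref{eq:c1} is multiplied by $4$.
\end{theorem}

By (iii), any high-probability accuracy guarantee for Gaussian DP-SGD at multiplier $\sigma$ transfers to \Taper, for any loss and optimizer. This is consistent with Theorem~\ref{thm:add}, because at the wall $\tau$ is much larger than $\delta$.

\subsection{Optimal Noise Selection}

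Let $\sigma_{\rm add}$ be defined like $\sigma^*$, but only over estimators that add centered, data-independent noise to the sum of a Poisson batch.

\begin{theorem}[Optimal Noise for DP-SGD]\label{thm:main}
In the standing regime, let $n/L\to\infty$. Assume that $\zeta^2T\le N^{-c}$ or that $L/\log^2N\to\infty$. Then
\begin{align*}
\sigma^*&=(1+o(1))\sqrt{2L}\,\max\Bigl\{\frac{\zeta\sqrt T}\epsilon,\frac1{2H}\Bigr\},\\
\sigma_{\rm add}&=(1+o(1))\sqrt{2L}\,\max\Bigl\{\frac{\zeta\sqrt T}\epsilon,\frac1{H}\Bigr\}.
\end{align*}
They are attained asymptotically by \Taper{} and by Gaussian noise, respectively.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Under these assumptions, Gaussian noise is asymptotically optimal when $\zeta\sqrt T\,H\ge\epsilon$. It uses four times the optimal variance when $\zeta\sqrt T\,H\le\epsilon/2$, which includes training for any fixed number of epochs.

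\subsection{Biased Estimators}

One could try to evade Theorem~\ref{thm:wall} by shrinking or denoising the output. The next result, proved in Appendix~\ref{app:minimax}, drops conditions (b) and (c).

\begin{theorem}[Minimax Risk with $B$ Queries]\label{thm:minimax}
In the standing regime, let $L/\log^2N\to\infty$, and put
\[
r_N=\frac{nL}{2B^2H^2}.
\]
Assume that $r_N\to0$ and $Br_N\to\infty$. Among all $(\epsilon,\delta)$-DP algorithms that satisfy Definition~\ref{def:est}(a), the least worst-case mean squared error for estimating $\frac1N\sum_ix_i$ is $(1+o(1))r_N$.
\end{theorem}

The two conditions on $r_N$ say that the error is below that of the trivial estimate $0$ and above the sampling error $1/B$.

\subsection{Discussion}

\subhead{The \textsc{Lap}$_2$ Accountant} The multivariate accountant of~\cite{lap2} sums univariate subsampled Laplace moments over the shifts $a_i=\sqrt i-\sqrt{i-1}$. Theorem~\ref{thm:wall} shows that this is not a valid bound in general for Laplace noise added to the batch sum.

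To see this, take scale $b=1$. The $i$th term comes from a $(2\zeta a_i,0)$-DP mechanism, so it is at most $2\lambda(\lambda+1)\zeta^2a_i^2$~\cite{bs}. Also, $\sum_ia_i^2\le1+\log n$. Take $n=N$, $\zeta=N^{-1/2}$, $T=\lceil1/\zeta\rceil$, $L=\log^3N$ and $\lambda=\lceil2L/\epsilon\rceil$. The total log-moment tends to $0$, so the accountant certifies $(\epsilon,\delta)$-DP at $\sigma^2=2$. Theorem~\ref{thm:wall} requires $\sigma^2\ge(2-o(1))\log N$. The discrepancy arises because the sum treats coordinates as independently sampled, whereas a record enters a batch with all its coordinates. This example does not assess the particular experiments in~\cite{lap2}.

\subhead{Limitations} Our constants $K_0$ and $1/\zeta_0$ are large, and we claim no improvement at a specific setting such as $\delta=10^{-5}$. Our bounds need not match when both alternatives in Theorem~\ref{thm:main} fail. Hidden iterates and noise correlated across steps are outside the definition of $\sigma^*$. We assume exact arithmetic and that running time is not observed.

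\section{Related Work}

\begin{table}[t]
\centering
\caption{Variance at the wall, to first order, in the standing regime with $n\gg L$ and $\zeta^2T\le N^{-c}$.}\label{tab}
\begin{tabular}{lc}
\toprule
\textbf{Estimator} & $\sigma^2$\\
\midrule
Gaussian DP-SGD & $2L/H^2$\\
Best data-independent noise, Poisson batches & $2L/H^2$\\
\Taper & $L/(2H^2)$\\
Best estimator of rate $\zeta$ & $L/(2H^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subhead{The Privacy Wall} The wall is visible in the R\'enyi analysis of the subsampled Gaussian mechanism~\cite{mtz,tan}. Ertan and van Dijk~\cite{evd} prove a noise floor of order $1/\sqrt{\log T}$ for one epoch of Gaussian DP-SGD. These results concern a fixed mechanism. Table~\ref{tab} compares that mechanism with the optimum over all estimators.

\subhead{Optimality of Gaussian Noise} Dong, Su and Zhang~\cite{dsz} and Wei, Bienstock and Polychroniadou~\cite{wbp} prove high-dimensional optimality results for additive noise. Theorem~\ref{thm:add} is a version of this phenomenon for our joint limit, and we include it for comparison. Nikolov and Tang~\cite{nt} show that Gaussian mechanisms are nearly optimal among unbiased mechanisms. In the local model, reshaping a Gaussian along a single input vector is known to be asymptotically optimal~\cite{aft}. \Taper{} reshapes it along all the vectors of a batch at once.

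\subhead{Lower Bounds} Repeating a record to obtain a $\log(1/\delta)$ factor is an idea of Steinke and Ullman~\cite{su}. We combine it with a change of measure on the queried entries and, for Theorem~\ref{thm:minimax}, with fingerprinting~\cite{buv,dssuv}. Blocki et al.~\cite{bfgm} show that privacy can conflict with sublinear running time. Menart and Nikolov~\cite{mn} prove gradient complexity bounds for optimization with private oracles. To our knowledge, the sharp constant for a given query budget was not known.

\subhead{Tools} The proof of Theorem~\ref{thm:step} uses Maurey's sampling argument~\cite{pisier} and a finite form of the Georgii--Nguyen--Zessin identity~\cite{nz}. Its use of other records' randomness is in the spirit of the privacy blanket in the shuffle model~\cite{blanket}.

\section{Conclusion}

In high dimension and for negligible $\delta$, within the regime studied here, the privacy wall comes from reading only a small fraction of the gradients. No choice of noise or sampling rule removes it. On Poisson batches, no data-independent noise improves on the Gaussian to first order. Noise that depends on the batch lowers the variance at the wall by a factor of four, and this is optimal. It remains open to find the optimum when $\delta$ is a small fixed power of $1/N$.

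\appendices
\section{Omitted Proofs}

We use the standard cap bound: if $x$ is uniform on the unit sphere of $\R^n$ and $\|e\|=1$, then $\Prob(\ip xe\ge t)\le e^{-nt^2/2}$ for $t\ge0$.

\subsection{Proof of Theorem~\ref{thm:wall}}\label{app:wall}

Suppose that, along a subsequence, $\sigma^2\le(1-\gamma_0)L/(2H^2)$ for a fixed $\gamma_0\in(0,1)$. A noise level is an upper bound, so we may assume equality. Fix $\gamma>0$ with $(1-\gamma)^4\ge(1+\gamma)(1-\gamma_0)$. Put $k=(1-\gamma)L/H$. Then $k\to\infty$, $k=o(L)$ and $k=o(B)$.

Draw $x$ uniformly from the unit sphere. Under $\Prob_p$, each entry of the list independently equals $x$ with probability $p$, and equals $0$ otherwise. Let $J$ count the distinct queried entries that equal $x$. Let
\[
\mathcal E=\bigl\{\ip Yx\ge(1-\gamma)k,\ \|Y\|^2\le(1+\gamma)n\sigma^2\bigr\}.
\]

\emph{Many copies.} Take $p=k/B$. By (b) and (c), $\ip Yx$ has mean $k+o(1)$ and variance $O(\sigma^2+k)=O(k)$. Since $k^2/\sigma^2=O(L)=o(n)$, we also have
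\[
\E\|Y\|^2\le n\sigma^2+O(k^2)=(1+o(1))n\sigma^2.
\]
Given $x$, the answers to distinct queries are independent, even if the queries are adaptive. So (a) gives $J\le(1+\gamma)k$ with probability $1-o(1)$. By the inequalities of Chebyshev and Markov,
\[
\Prob_p\bigl(\mathcal E,\ J\le(1+\gamma)k\bigr)\ge\gamma/3
\]
for large $N$.

\emph{Few copies.} Replace $p$ by $\zeta p=k/N$. Each answer $x$ becomes less likely by a factor $\zeta$, and each answer $0$ becomes more likely. Hence
\[
\Prob_{k/N}(\mathcal E)\ge\tfrac\gamma3\,\zeta^{(1+\gamma)k}=\tfrac\gamma3\,e^{-(1-\gamma^2)L}.
\]

\emph{No copies.} Under $\Prob_0$, the output is independent of $x$. The cap bound gives
\[
\Prob_0(\mathcal E)\le\exp\Bigl(-\frac{(1-\gamma)^2k^2}{2(1+\gamma)\sigma^2}\Bigr)\le e^{-L}.
\]
Apply~\eqref{eq:group}, and average over $x$ and over the $\mathrm{Bin}(N,k/N)$ number of copies:
\[
\Prob_{k/N}(\mathcal E)\le e^{k(e^\epsilon-1)}(1+1/\epsilon)e^{-L}=e^{-L+o(L)}.
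\]
This contradicts the lower bound on the same probability.\qed

\subsection{Proof of Theorem~\ref{thm:add}}\label{app:add}

Compare the list $(x,0,\dots,0)$ with the zero list. For every set $\mathcal E$,
\[
\zeta\,\Prob(Z+x\in\mathcal E)\le e^\epsilon\Prob(Z\in\mathcal E)+\delta.
\]
Let $x$ be uniform on the sphere. Define $a(y)=\ip yx/\|y-\ip yxx\|$, with $a(0)=-\infty$ and $a(x)=+\infty$. Given any $Z\ne0$, the variable $a(Z)$ has density proportional to $(1+a^2)^{-n/2}$. Let $\bar F$ be the upper tail of this density.

Fix $\gamma\in(0,1)$, and put $R=\sigma\sqrt{(1+\gamma)n}$ and $a_0=\sqrt{2(1-\gamma)L/n}=o(1)$. We have $\|Z\|\le R$ with probability at least $\gamma/2$, and then $a(Z+x)\ge a(Z)+1/R$. Taking $\mathcal E=\{a\ge a_0+1/R\}$ and averaging over $x$ gives
\[
\tfrac\gamma2\zeta\bar F(a_0)\le e^\epsilon\bar F(a_0+1/R)+\delta.
\]
Integration over $[a_0,a_0+n^{-1/2}]$ shows that $\bar F(a_0)\ge e^{-(1-\gamma+o(1))L}$. On $[a_0,1]$, the logarithmic derivative of the density is at most $-na_0/(1+a_0^2)$. Therefore
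\[
\bar F(a_0+1/R)\le e^{-(1-o(1))na_0/R}\,\bar F(a_0)+\bar F(1).
\]
Both $\delta$ and $\bar F(1)\le e^{-n/4}$ are $o(\zeta\bar F(a_0))$. It follows that $na_0/R\le(1+o(1))H$, that is,
\[
\sigma^2\ge(1-o(1))\frac{1-\gamma}{1+\gamma}\cdot\frac{2L}{H^2}.
\]
Let $\gamma\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}

We begin with two deterministic lemmas. For a maximizer $\theta$ in~\eqref{eq:G}, put $u_S(w)=K^{-1}\sum_{i\in S}\theta_ix_i$.

\begin{lemma}\label{lem:convex}
The vector $u=u_S(w)$ does not depend on the choice of maximizer. For every $z\in\R^n$,
\begin{gather}
0\le G_S(w+z)-G_S(w)-K\ip uz\le\frac{K\|z\|^2}{2\eta},\label{eq:smooth}\\
\|u_S(w+z)-u\|\le\|z\|/\eta.\label{eq:lip}
\end{gather}
Moreover, $G_S(w)\ge\eta K\|u\|^2/2$, and
\begin{equation}\label{eq:active}
\theta_i>0\ \Longrightarrow\ \ip{w-\eta u}{x_i}\ge\alpha.
\end{equation}
\end{lemma}

\begin{proof}
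Let $g_w$ be the objective in~\eqref{eq:G}. Take a feasible $\theta'$, and put $u'=K^{-1}\sum_i\theta'_ix_i$. Expanding the quadratic at $\theta$ and using first-order optimality gives
\[
g_w(\theta')\le G_S(w)-\tfrac{\eta K}2\|u'-u\|^2.
\]
This proves uniqueness, and $\theta'=0$ gives the lower bound on $G_S$. Since $g_{w+z}(\theta')=g_w(\theta')+K\ip{u'}z$, it also gives~\eqref{eq:smooth}.

Now let $\theta'$ be optimal at $w+z$, and add the corresponding inequality at $w+z$. We get $\eta\|u'-u\|^2\le\ip{u'-u}z$, which gives~\eqref{eq:lip}. Finally, $\partial g_w/\partial\theta_i=\ip{w-\eta u}{x_i}-\alpha$ at $\theta$.
\end{proof}

Fix an output $y$. For $S\subseteq[N]$, put $w=(y-X_S)/K$ and $u=u_S(w)$. Define
\begin{align*}
\Phi(S)&=K\|w\|^2+G_S(w),\\
s_j(S)&=\ip{2w+u}{x_j}-\bigl(\ip{w-\eta u}{x_j}-\alpha\bigr)_+
\end{align*}
for all $j\in[N]$. The score $s_j$ measures how much better $y$ is explained if $j$ joins the batch.

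\begin{lemma}\label{lem:move}
Let $\Delta=5/(\eta K)$. For $j\notin S$ and all $i\in[N]$,
\begin{align*}
|\Phi(S)-\Phi(S\cup\{j\})-s_j(S)|&\le\Delta,\\
|s_i(S\cup\{j\})-s_i(S)|&\le\Delta.
\end{align*}
\end{lemma}

\begin{proof}
Adding $j$ replaces $w$ by $w'=w-x_j/K$, and
\[
K\|w'\|^2=K\|w\|^2-2\ip w{x_j}+\|x_j\|^2/K.
\]
Put $w_t=w-(1+\eta t)x_j/K$. Separating the coordinate $t=\theta_j$ in~\eqref{eq:G} gives
\begin{multline*}
G_{S\cup\{j\}}(w')=\max_{0\le t\le1}\Bigl\{G_S(w_t)+t(\ip{w'}{x_j}-\alpha)\\
-\frac{\eta t^2\|x_j\|^2}{2K}\Bigr\}.
\end{multline*}
By~\eqref{eq:smooth}, $G_S(w_t)$ is within $2/(\eta K)$ of $G_S(w)-(1+\eta t)\ip u{x_j}$. So the maximum is within $2/(\eta K)+2/K$ of
\[
G_S(w)-\ip u{x_j}+\bigl(\ip{w-\eta u}{x_j}-\alpha\bigr)_+.
\]
This proves the first claim.

For the maximizing $t$, the new value of $u$ is $u_S(w_t)+tx_j/K$. By~\eqref{eq:lip}, it is within $2/(\eta K)$ of the old one. Each score is $2$-Lipschitz in $w$ and in $u$, which proves the second claim.
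\end{proof}

We now prove the theorem. Put
\[
\beta=\frac{\alpha^3}{48},\qquad \rho=\frac{\beta^2}{48A},
\]
and fix an integer $m$ with $16\alpha^{-2}\sqrt{2/m}\le\rho/2$. Below, $K$ and $H$ are sufficiently large in terms of $\alpha$ and $A$ only.

Let the distinguished index be $N$, and let $I=[N-1]$. For $S\subseteq I$, write $S^+=S\cup\{N\}$, and let $\pi(S)=\zeta^{|S|}(1-\zeta)^{|I|-|S|}$. With $c_0=(2\pi\sigma^2)^{-n/2}$, the $\mathcal N(0,\sigma^2I_n)$ density at $Kw$ is $c_0\zeta^{K\|w\|^2}$. Every batch has acceptance probability between $1-\tau\ge1/2$ and $1$. Hence, with $\nu(S)=c_0\pi(S)\zeta^{\Phi(S^+)}$,
\begin{equation}\label{eq:dens}
P^+(y)\le2\sum_{S\subseteq I}\nu(S),\quad
P^-(y)\ge c_0\sum_{S\subseteq I}\pi(S)\zeta^{\Phi(S)}.
\end{equation}
From now on, $w,u,\theta,G,s_j$ without an argument refer to $S^+$ and $y$.

\subhead{Step 1: Balanced batches carry half of the mass} Define
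\[
f(s)=\min\{1,\zeta^{A(2\beta-s)/\beta}\}.
\]
Then $f(s)=1$ for $s\ge2\beta$, and $f(s)\le1/N$ for $s\le\beta$. Changing $s$ by at most $d$ changes $f(s)$ by a factor of at most $\zeta^{-Ad/\beta}$. Put
\[
F(S)=\sum_{i\in S}f(s_i),\qquad
D(S)=\frac{\sum_{j\in I\setminus S}\zeta^{1-s_j}f(s_j)}{1+F(S)}.
\]
Call $S$ \emph{balanced} at $y$ if $D(S)\le\zeta^{-\beta/8}$.

Let $S'=S\cup\{j\}$ with $j\in I\setminus S$, let $s'_i$ be the scores of $(S')^+$, and put $\kappa=\zeta^{-A\Delta/\beta}$. Lemma~\ref{lem:move} gives
\begin{gather*}
\nu(S)\zeta^{1-s_j}\le\zeta^{-\Delta}\nu(S'),\qquad f(s_j)\le\kappa f(s_j'),\\
F(S')\le\kappa(1+F(S)).
\end{gather*}
Reindexing the pairs $(S,j)$ as $(S',j)$, we obtain
\begin{align*}
\sum_S\nu(S)D(S)&\le\zeta^{-\Delta}\kappa^2\sum_{S'\ne\emptyset}\nu(S')\sum_{j\in S'}\frac{f(s'_j)}{F(S')}\\
&\le\zeta^{-\beta/16}\sum_S\nu(S).
\end{align*}
By Markov's inequality, unbalanced batches carry at most a fraction $\zeta^{\beta/16}\le1/2$ of $\sum_S\nu(S)$. This holds for every $y$.

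\subhead{Step 2: Reduction to bad batches} Call $(S,y)$ \emph{bad} if $S$ is balanced and $s_N>1-2\alpha$. If $s_N\le1-2\alpha$, Lemma~\ref{lem:move} gives $\Phi(S)-\Phi(S^+)\le1-2\alpha+2\Delta$. By~\eqref{eq:dens} and Step~1,
\[
P^+(y)\le4\zeta^{-(1-2\alpha+2\Delta)}P^-(y)+4\sum_{S:\,(S,y)\text{ bad}}\nu(S).
\]
The coefficient of $P^-$ is at most $\zeta^{-(1-\alpha)}$. Changing variables from $y$ to $w$ gives
\begin{equation}\label{eq:goal}
\int\bigl(P^+-\zeta^{-(1-\alpha)}P^-\bigr)_+\le4\,\E\bigl[\zeta^G\mathbf 1_{\rm bad}\bigr],
\end{equation}
where $S\sim\pi$ and $w\sim\mathcal N(0,I_n/(2HK))$ are independent.

\subhead{Step 3: A short description of $u$} A \emph{label} is a tuple $(\tilde k,i_0,\dots,i_m)\in\{0,\dots,N\}\times[N]^{m+1}$. There are at most $N_1=\zeta^{-A(m+3)}$ labels. A label determines
\[
\tilde x=\frac1m\sum_{l=1}^mx_{i_l},\qquad \tilde u=\frac{\tilde k}K\tilde x,
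\]
and the orthogonal projection $\Pi$ onto the span of $x_{i_0}$ and $\tilde x$.

Call $(S,w)$ \emph{tame} if $G\le K$ and $\|\Pi w\|\le1$ for every label. Each $\Pi$ has rank at most two, so $\Prob(\|\Pi w\|>1)\le\zeta^K$. Thus pairs that are not tame contribute at most $(1+N_1)\zeta^K$ to the expectation in~\eqref{eq:goal}.

Fix a tame bad pair. Then $|\ip w{x_i}|\le1$ for all $i$, and Lemma~\ref{lem:convex} gives
\[
\|u\|\le4/\alpha,\qquad \eta\|u\|\le\alpha/2.
\]
Put $v_i=\ip{w+(1+\eta)u}{x_i}+\alpha$. We always have $s_i\le v_i$, with equality if $\theta_i>0$ by~\eqref{eq:active}. Choose $i_0\in S^+$ to maximize $v_i$, and write $v=v_{i_0}$. Then $v\ge s_N>1-2\alpha$.

Let $k=\sum_i\theta_i$. We claim that the rest of the label can be chosen so that
\begin{equation}\label{eq:label}
k\le\frac{16K}{\alpha^2},\quad\|\tilde u-u\|\le\rho,\quad|\ip w{\tilde u-u}|\le\rho.
\end{equation}
If $k=0$, take $\tilde k=0$. Otherwise draw $i_1,\dots,i_m$ independently from the distribution $\theta/k$, and put $\bar x=Ku/k$. The expectation of $\|\tilde x-\bar x\|^2+\ip w{\tilde x-\bar x}^2$ is at most $2/m$. Fix a draw that achieves this bound.

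By~\eqref{eq:active}, every drawn index has $\ip w{x_i}\ge\alpha/2$. Hence $\|\tilde x\|\ge\ip{\Pi w}{\tilde x}\ge\alpha/2$, and so $\|\bar x\|\ge\alpha/4$. This gives $k/K=\|u\|/\|\bar x\|\le16/\alpha^2$. With $\tilde k=\lfloor k\rfloor$, both errors in~\eqref{eq:label} are at most $(k/K)\sqrt{2/m}+1/K\le\rho$.

\subhead{Step 4: The cost of sampling the batch} For any label, define $\tilde s_j$ by the formula for $s_j$ with $\tilde u$ in place of $u$. Put $\tilde f_j=f(\tilde s_j)$ and
\begin{gather*}
t_j=H\tilde f_j\bigl(\min\{\tilde s_j,1\}-\beta/2\bigr)_+,\\
\Psi=\frac{\prod_{i\in S}e^{t_i}}{\prod_{j\in I}\bigl(1+\zeta(e^{t_j}-1)\bigr)}.
\end{gather*}
For a fixed label, the $t_j$ depend only on $w$. Therefore
\begin{equation}\label{eq:Psi}
\E[\Psi\mid w]=1.
\end{equation}

We bound $\Psi$ from below for our tame bad pair and its label. Write $\tilde F=\sum_{i\in S}\tilde f_i$. We have $|\tilde s_j-s_j|\le2\rho$ and $2\rho+4A\rho/\beta\le\beta/8$. Since $S$ is balanced,
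\[
\sum_{j\in I\setminus S}\zeta^{1-\tilde s_j}\tilde f_j\le\zeta^{-\beta/4}(1+\tilde F).
\]
The inequality $e^{ab}-1\le a(e^b-1)$ for $a\in[0,1]$ gives
\[
\zeta(e^{t_j}-1)\le\zeta^{\beta/2}\tilde f_j\min\{\zeta^{1-\tilde s_j},1\}.
\]
Use the first entry of the minimum for $j\notin S$, and the second for $j\in S$. The sum over $j\in I$ is then at most $2\zeta^{\beta/4}(1+\tilde F)\le1+\tilde F$. Hence
\[
\log\Psi\ge-1+\sum_{i\in S}(t_i-\tilde f_i).
\]
The indices with $\tilde s_i\le\beta$ contribute at least $-1$ in total. For the others, $H\beta\ge2$ gives
\begin{align*}
t_i-\tilde f_i&\ge H\tilde f_i\bigl(\min\{\tilde s_i,1\}-\beta\bigr)\\
&\ge H\bigl(\min\{\tilde s_i,1\}-2\beta\bigr)_+.
\end{align*}
Since $2\rho\le\beta$, we conclude that
\begin{equation}\label{eq:logPsi}
\frac{\log\Psi}H\ge-2+\sum_{i\in S}\bigl(\min\{s_i,1\}-3\beta\bigr)_+.
\end{equation}

\subhead{Step 5: Completing the square} Let $\lambda=1/\max\{1,v\}$. If $\theta_i>0$, then $s_i=v_i\le v$. So the $i$th summand in~\eqref{eq:logPsi} is always at least $\theta_i(\lambda v_i-3\beta)$. For the missing index $N$, this expression is at most $1$. By the definitions,
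\begin{align*}
\sum_{i\in S^+}\theta_iv_i&=K\ip wu+(1+\eta)K\|u\|^2+\alpha k,\\
G&=K\ip wu-\tfrac\eta2K\|u\|^2-\alpha k.
\end{align*}
Using $G\ge\lambda G$ and $3\beta k\le\alpha K$, we get
\[
G+\frac{\log\Psi}H\ge\lambda K\bigl(2\ip wu+\|u\|^2\bigr)-\alpha K-3.
\]
By~\eqref{eq:label}, replacing $u$ by $\tilde u$ changes the bracket by at most $11\rho/\alpha\le\alpha/2$. Also $3\le\alpha K/2$, and $\tilde u$ lies in the range of $\Pi$. Therefore
\[
K\|\Pi w\|^2+G+\frac{\log\Psi}H\ge\lambda K\|\Pi w+\tilde u\|^2-2\alpha K.
\]
Next, $\|\Pi w+\tilde u\|\ge\ip{w+\tilde u}{x_{i_0}}\ge v-2\alpha>0$. If $v\le1$, then $\lambda(v-2\alpha)^2\ge(1-4\alpha)^2$. If $v>1$, then $\lambda(v-2\alpha)^2\ge v-4\alpha$. Both bounds are at least $1-8\alpha$. So every tame bad pair has a label with $\|\Pi w\|\le1$ and
\[
\zeta^G\le\zeta^{(1-10\alpha)K}\,\Psi\,e^{HK\|\Pi w\|^2}.
\]

\subhead{Step 6: Summing over labels} Fix a label. By~\eqref{eq:Psi},
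\[
\E\bigl[\Psi\,e^{HK\|\Pi w\|^2}\mathbf 1_{\|\Pi w\|\le1}\bigr]\le HK,
\]
because the exponential cancels the Gaussian density of $\Pi w$, up to its normalization, on a unit ball of dimension at most two. Hence the right side of~\eqref{eq:goal} is at most
\[
4(1+N_1+N_1HK)\,\zeta^{(1-10\alpha)K}.
\]
For large $K$, this is at most $\zeta^{(1-11\alpha)K}$.\qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

By~\eqref{eq:c1}, $HK\ge(1+\gamma)L$. Hence $K\to\infty$, and both $\tau$ and $\sigma\sqrt\tau$ are $N^{-\omega(1)}$.

\emph{Utility.} Given the batch, the density of the accepted noise relative to the Gaussian is proportional to $\zeta^{G_S}\le1$. This factor equals $1$ outside a set of Gaussian measure at most $\tau$. So the noise is within total variation distance $\tau$ of the Gaussian, and coupling the steps proves (iii).

Given the batch, the noise has second moment at most $\sigma^2/(1-\tau)$ in every direction. By Cauchy--Schwarz, its mean has norm at most $\sigma\sqrt\tau/(1-\tau)$. This gives condition (b). The law of total covariance gives (c) with noise level $(1+o(1))\sigma$, and a Chernoff bound gives (a). This proves (ii).

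\emph{Privacy.} Fix adjacent datasets and a history. A zero gradient affects neither $X_S$ nor $G_S$. So the two one-step laws are $P^-$ and $(1-\zeta)P^-+\zeta P^+$. Put
\[
M=\zeta^{-(1-\alpha)},\quad r=\min\{P^+/P^-,M\},\quad d=1-\E_{P^-}r.
\]
Theorem~\ref{thm:step}, with $A=1/c$, gives $d\le e^{-(1+\gamma')L}$ for a constant $\gamma'>0$.

Let $P_0^\pm$ be the corresponding densities for Gaussian noise. They are within total variation distance $\tau$ of $P^\pm$. By joint convexity, $\int(P_0^+)^2/P_0^-\le e^{1/\sigma^2}$. Hence
\begin{align*}
\E_{P^-}r^2&\le2\E_{P^+}r-\E_{P^-}r^2\\
&\le2\E_{P_0^+}r-\E_{P_0^-}r^2+3\tau M^2\\
&\le e^{1/\sigma^2}+3\tau M^2.
\end{align*}

Replace $P^+$ by the probability density $(r+d)P^-$. This changes the step by at most $d$ in total variation. The likelihood ratio of the modified step against $P^-$ is $1+X$, where $X=\zeta(r+d-1)$. Under $P^-$, we have $\E X=0$ and $|X|\le\zeta^\alpha$. By~\eqref{eq:c2},
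\[
T\,\E X^2\le(1+o(1))\frac{\epsilon^2}{2(1+\gamma)L}.
\]
Take $\lambda=2(1+\gamma)L/\epsilon$, so that $\lambda\zeta^\alpha\to0$. By Taylor's theorem, both $\E(1+X)^{\lambda+1}$ and $\E(1+X)^{-\lambda}$ are at most
\[
\exp\bigl((\tfrac12+o(1))\lambda^2\,\E X^2\bigr),
\]
uniformly in the history. The moments accountant shows that the modified transcripts are $(\epsilon,e^{-(1+\gamma-o(1))L})$-indistinguishable. Undoing the modification adds at most $e^\epsilon Te^{-(1+\gamma')L}$ to the second parameter. Since $\log T=o(L)$, this proves (i).

For Gaussian noise, assume that $\sigma^2\ge2(1+\gamma)L/H^2$. Then $1/\sigma^2=o(H)$. Joint convexity and the Gaussian tail bound give
\[
d\le\exp\Bigl(-\frac{\sigma^2}2\Bigl((1-\alpha)H-\frac1{2\sigma^2}\Bigr)^2\Bigr)\le e^{-(1+\gamma')L}
\]
for some constant $\gamma'>0$. The rest of the proof is unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

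We first bound how different two laws can be if their products are indistinguishable.

\begin{lemma}\label{lem:hell}
Fix $\epsilon>0$. Let $L\to\infty$, $T/L^2\to\infty$ and $\log T=o(L)$. Suppose that $P^{\otimes T}$ and $Q^{\otimes T}$ are $(\epsilon,e^{-L})$-indistinguishable. Then $h=\int(\sqrt{dP}-\sqrt{dQ})^2$ satisfies
\[
4Th\le(1+o(1))\frac{\epsilon^2}{2L}.
\]
\end{lemma}

\begin{proof}
Suppose that this fails along a subsequence. Erasing each observation independently is post-processing, and it can multiply $h$ by any factor in $[0,1]$. So we may assume that $4Th=(1+\gamma)^3\epsilon^2/(2L)$ for a fixed $\gamma>0$.

Let $\xi=\log(dQ/dP)$, $b=\sqrt{(\log T)/L}=o(1)$, and $j=\lceil(\epsilon+1)/b\rceil\le T$. The event that the first $j$ observations all have $\xi>b$ shows that
\[
(1-e^{-1})\,Q(\xi>b)^j\le e^{-L}.
\]
Since $j\log T=o(L)$, we get $Q(\xi>b)\le T^{-2}$. Likewise, $P(\xi<-b)\le T^{-2}$. So $\Omega=\{|\xi|\le b\}$ has measure at least $1-2T^{-2}$ under both laws.

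Let $\E_0$ denote expectation under $P(\cdot\mid\Omega)$. Expanding $(e^{\xi/2}-1)^2$ gives $\E_0\xi^2=(4+o(1))h$. From $\E_0e^\xi=1+O(T^{-2})$, we get $|\E_0\xi|=O(h)=o(1/T)$. Put $X=\pm(\xi-\E_0\xi)$, with the sign chosen so that $\E_0X^3\ge0$. Then $|X|\le2b$ and
\[
V:=T\,\E_0X^2=(1+o(1))(1+\gamma)^3\frac{\epsilon^2}{2L}.
\]

Let $\psi(\lambda)=\log\E_0e^{\lambda X}$ and $\epsilon_1=(1+\gamma)\epsilon$. The inequality $e^z\ge1+z+z^2/2+z^3/6$ gives $T\psi(\lambda)\ge(1-o(1))\lambda^2V/2$ on $[0,4\epsilon_1/V]$. So the concave function $\lambda\epsilon_1-T\psi(\lambda)$ has a maximizer $\lambda=O(L)$ inside this interval. Its maximum is at most $(1+o(1))L/(1+\gamma)$.

Tilt each observation by $e^{\lambda X-\psi(\lambda)}$. The sum $\sum_tX_t$ then has mean $\epsilon_1$. Since $X^2e^{\lambda X}\le X^2+2bX(e^{\lambda X}-1)$, its variance is at most $V+2b\epsilon_1=o(1)$. Undoing the tilt gives an event $\mathcal E\subseteq\Omega^T$ on which $\pm\sum_t\xi_t=\epsilon_1+o(1)$, with
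\[
P^{\otimes T}(\mathcal E)\ge e^{-L/(1+\gamma)-o(L)}.
\]
On $\mathcal E$, one product density exceeds the other by a factor of at least $e^{\epsilon+\gamma\epsilon/2}$. This contradicts indistinguishability.
\end{proof}

\emph{Lower bounds.} The first step of private training is private, so Theorems~\ref{thm:wall} and~\ref{thm:add} give the second term of each maximum. For the first term, we may assume that $\zeta\sqrt T/\epsilon\ge1/(2H)$. Then $T\ge N^c$ for large $N$, and Lemma~\ref{lem:hell} applies.

Fix a unit vector $x$. Let $P$ and $Q$ be the laws of $\ip Yx$ on the zero list and on $(x,0,\dots,0)$. Using these lists at every step shows that $P^{\otimes T}$ and $Q^{\otimes T}$ are $(\epsilon,\delta)$-indistinguishable. The means of $P$ and $Q$ differ by $(1+o(1))\zeta$. Their second moments are at most $\sigma^2+O(\zeta)$, which is $(1+o(1))\sigma^2$ by Theorem~\ref{thm:wall}. By Cauchy--Schwarz,
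\begin{align*}
(1-o(1))\zeta^2&\le h\int y^2\bigl(\sqrt{dP}+\sqrt{dQ}\bigr)^2\\
&\le(4+o(1))\sigma^2h.
\end{align*}
The lemma now gives $\sigma^2\ge(1-o(1))2L\zeta^2T/\epsilon^2$.

\emph{Upper bounds.} Fix $\gamma>0$, and let $\sigma$ be $1+\gamma$ times the claimed leading term. Then~\eqref{eq:c1}, or its Gaussian version, holds. It remains to check~\eqref{eq:c2}. If $L/\log^2N\to\infty$, then $\sigma\to\infty$ and $e^{1/\sigma^2}-1=(1+o(1))/\sigma^2$, which suffices. If $\zeta^2T\le N^{-c}$, we use that $e^{1/\sigma^2}$ and $L$ are both $N^{o(1)}$. Apply Theorem~\ref{thm:train}, and let $\gamma\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

Put $\sigma_0^2=L/(2H^2)$. The assumptions say that $B=o(n\sigma_0^2)$ and $n\sigma_0^2=o(B^2)$.

For the upper bound, run one step of \Taper{} with $\sigma^2=(1+\gamma)\sigma_0^2$, and output $Y/B$. By Theorem~\ref{thm:train}, this is private, and its error is at most $(1+\gamma+o(1))r_N+3/B$. Let $\gamma\to0$.

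For the lower bound, project the output of the algorithm onto the unit ball, and let $Y$ be $B$ times the result. Suppose that $\E\|Y-\zeta\sum_ix_i\|^2\le n\sigma^2$ on every list, where $\sigma\le\sigma_0$. Fix $\gamma\in(0,1/2)$, and put
\[
m=\Bigl\lceil\frac{BH}{(1-\gamma)L}\Bigr\rceil,\qquad k=\frac Bm=(1-\gamma-o(1))\frac LH.
\]

\emph{A random dataset.} Draw $\mu_1,\dots,\mu_n$ independently from the density $q(\mu)=\gamma^{-1}\cos^2(\pi\mu/(2\gamma))$ on $[-\gamma,\gamma]$. Given $\mu$, draw $z_1,\dots,z_m\in\{\pm n^{-1/2}\}^n$ with independent coordinates and $\E z_{lj}=\mu_j/\sqrt n$. Give each position an independent uniform type $l\in[m]$, and fill it with $z_l$. Define
\[
W=Y-k\sum_{l=1}^mz_l,\qquad a_{lj}=\frac{z_{lj}-\mu_j/\sqrt n}{1-\mu_j^2}.
\]
Then
\[
(\E\|W\|^2)^{1/2}\le\sqrt n\,\sigma+\zeta\sqrt N=\sqrt n\,(\sigma+o(\sigma_0)).
\]

\emph{Accuracy forces correlation.} The derivative in $\mu_j$ of the log-likelihood of $(z_l)$ is $\sqrt n\sum_la_{lj}$. Integration by parts gives
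\[
\sqrt n\sum_l\E\ip W{a_l}=-\sum_j\E\Bigl[W_j\frac{q'(\mu_j)}{q(\mu_j)}\Bigr].
\]
The density $q$ has finite Fisher information. By Cauchy--Schwarz and the symmetry between types, $m|\E\ip W{a_1}|=O(\sqrt n\,\sigma_0)=o(B)$. Put $W'=W+kz_1$. Since $\E\ip{z_1}{a_1}=1$ and $k=o(\sqrt n\,\sigma_0)$,
\begin{equation}\label{eq:fp}
\E\ip{W'}{a_1}=k+o(k),\quad\frac{\E\|W'\|}{\sqrt n}\le\sigma+o(\sigma_0).
\end{equation}

\emph{Privacy limits correlation.} Put $t=\sqrt{2L}/(1-\gamma^2)$ and
\[
\mathcal E=\bigl\{\ip{W'}{a_1}>t\|W'\|/\sqrt n\bigr\}.
\]
Consider a modified experiment in which type $1$ has probability $\zeta/m$ and the other types share the rest equally. It has $k$ positions of type $1$ on average. If these positions are emptied, then $W'=Y-k\sum_{l\ge2}z_l$ is independent of $z_1$ given $\mu$, and Hoeffding's inequality bounds the probability of $\mathcal E$ by $e^{-L}$. By~\eqref{eq:group}, $\mathcal E$ has probability at most $e^{-L+o(L)}$ in the modified experiment.

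Let $J$ count the distinct queried positions of type $1$. The change of measure in Appendix~\ref{app:wall} gives, in the original experiment,
\[
\Prob(\mathcal E)\le\zeta^{-(1+\gamma)k}e^{-L+o(L)}+\Prob\bigl(J>(1+\gamma)k\bigr).
\]
The first term is at most $e^{-\gamma^2L+o(L)}$. By (a) and a Chernoff bound, the second is at most $1/N+e^{-\Omega(k)}$. Since $k/\log N\to\infty$, we have $\Prob(\mathcal E)=O(1/N)$.

Finally, $|\ip{W'}{a_1}|\le4B$ always. So~\eqref{eq:fp} yields
\[
(1-o(1))k\le t(\sigma+o(\sigma_0))+O(\zeta).
\]
Thus $\sigma\ge\bigl((1-\gamma)(1-\gamma^2)-o(1)\bigr)\sigma_0$. Let $\gamma\to0$.\qed

\end{document}
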